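# A Short Convergence Proof for the Surrogate Lagrangian Relaxation Method with Vanishing Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** Surrogate Lagrangian relaxation updates multipliers from inexact solutions of a relaxed problem, with stepsizes that do not involve the optimal dual value. Its convergence theorem, due to Bragin, Luh, Yan, Yu and Stern, is false as stated: on a problem with two binary variables, every hypothesis can hold while the multipliers converge to a non-optimal point. This paper gives a short proof of a corrected theorem with the same stepsize conditions. Assume that the constraint functions are bounded, that optimal multipliers exist, and that either they form a bounded set or the dual function is polyhedral. Then the multipliers approach the optimal set, and the surrogate dual values approach the optimal dual value, if and only if the gaps between surrogate and exact dual values tend to zero. In that case the multipliers have a single limit whenever the optimum is unique or only finitely many relaxed solutions occur. The gaps vanish automatically when the subproblems of a separable problem are solved exactly in cyclic order.

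**Keywords** Lagrangian relaxation · Surrogate subgradients · Approximate subgradients · Mixed-integer programming

**Mathematics Subject Classification** 90C25 · 90C11

## 1 Introduction

Lagrangian relaxation bounds the cost of a mixed-integer program by the maximum of a concave, non-smooth dual function. A subgradient of that function is obtained by solving a relaxed problem exactly. This is usually the expensive part of an iteration, so it matters how much accuracy can be given up.

Subgradient methods with vanishing, non-summable steps go back to Ermoliev [1], Polyak [2] and Shor [3]. They were extended to approximate subgradients with vanishing errors in, among other works, [4–6]. Convergence of the whole sequence to one of several optima is usually proved under the further condition that the steps are square summable [5,7,8].

The interleaved method [9] updates the multipliers after each subproblem. The surrogate subgradient method [10], re-examined in [11,12], asks only that each relaxed solution improve on the preceding one, but its stepsizes involve the optimal dual value. Bragin, Luh, Yan, Yu and Stern [13] introduced stepsizes that avoid this value. Their Theorem 2.1 asserts that the same improvement condition still gives convergence to optimal multipliers. An asynchronous version was analyzed with a Lyapunov function in [14], and later developments are surveyed in [15].

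Theorem 2.1 of [13] cannot be proved as stated, because Example 3.1 below refutes it. Its proof relies on the claim that surrogate dual values approach dual values, and this claim does not follow from the hypotheses. In Sect. 2, the claim is made an explicit condition. For bounded constraint functions and a nonempty set of optimal multipliers, with that set bounded or the dual polyhedral, the condition is necessary and sufficient for the multipliers and the surrogate dual values both to approach optimality. It is then verified for the interleaved method and for a stopping rule suited to non-separable problems.

For a unique optimum, the proof consists of one telescoping sum and one distance estimate. These replace Eqs. (22)–(55) of [13], including the Taylor expansion, the comparison of contraction rates, and the appeal to convergence of the subgradient method. The distance argument is the classical one of [1,3–6], written out in full. Treating outdated subproblem solutions as small errors is also an established idea [6,16]. The contribution is the reduction of the method to these arguments, together with two results for which no earlier source is known to the author: the counterexample, and Proposition 2.4, which gives a single limit without square summability when finitely many relaxed solutions occur.

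Section 3 shows by three examples that none of the hypotheses made explicit here can simply be deleted.

## 2 Convergence of the Method with Vanishing Gaps

Section 2.1 fixes the problem and the assumptions. Section 2.2 states and proves the theorem. Section 2.3 gives practical rules under which it applies.

### 2.1 Mixed-Integer Programs and Their Duals

Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $X\subseteq\mathbb R^{N_r}\times\mathbb Z^{N_z}$, $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$. For $\lambda\in\Lambda:=\mathbb R^m_+$, let

$$L(\lambda,x):=f(x)+\lambda^Tg(x),\qquad q(\lambda):=\min_{x\in X}L(\lambda,x). \tag{2}$$

As in [13], the minimum is taken to exist. For equality constraints, the corresponding coordinates of $\Lambda$ are unrestricted and the proofs are unchanged.

Write $q^*$ for the supremum of $q$ on $\Lambda$, $\Lambda^*$ for the set of maximizers, and $d(\lambda)$ for the Euclidean distance from $\lambda$ to $\Lambda^*$.

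**Assumption 2.1** There is a constant $G$ with $\|g(x)\|\le G$ for all $x\in X$.

**Assumption 2.2** The set $\Lambda^*$ is nonempty. Moreover, either $\Lambda^*$ is bounded, or $q$ is polyhedral, that is, the minimum of finitely many affine functions.

Assumption 2.1 is also made in [13]. It makes the concave function $q$ Lipschitz with constant $G$.

Assumption 2.2 is not stated in [13]. That paper speaks of a unique $\lambda^*$ and argues with facets of $q$, and the assumption covers either reading. It holds for every feasible problem with finite $X$, and for every feasible mixed-integer linear program with bounded $X$. In both cases $q$ is polyhedral and bounded above on $\Lambda$.

The differentiability and regularity assumptions of [13] are not needed.

### 2.2 The Method and Its Convergence Theorem

Start from $\lambda^0\in\Lambda$ and $c^0>0$. At iteration $k$, the method selects $x^k\in X$ with $g^k:=g(x^k)\ne0$ and sets

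$$\lambda^{k+1}=[\lambda^k+c^kg^k]^+, \tag{3}$$

where $[\,\cdot\,]^+$ is the projection onto $\Lambda$. The stepsizes are

$$c^k=\alpha_k\,\frac{c^{k-1}\|g^{k-1}\|}{\|g^k\|},\qquad 0<\alpha_k<1,\quad k\ge1, \tag{4}$$

with parameters satisfying

$$\prod_{i=1}^k\alpha_i\to0,\qquad \frac{1-\alpha_k}{c^k}\to0. \tag{5}$$

Apart from $g^k\neq0$, the only requirement on $x^k$ in [13] is the *surrogate optimality condition*

$$L(\lambda^k,x^k)<L(\lambda^k,x^{k-1}),\qquad k\ge1. \tag{6}$$

Theorem 2.1 of [13] asserts that, under (3)–(6), $\lambda^k$ converges to an optimal $\lambda^*$. This limit is called the unique fixed point there.

Define the step length, the surrogate dual value and the *gap* by

$$s_k:=c^k\|g^k\|,\qquad \tilde L^k:=L(\lambda^k,x^k),\qquad \varepsilon_k:=\tilde L^k-q(\lambda^k)\ge0,$$

and put $d_k:=d(\lambda^k)$. Since projections are non-expansive,

$$\|\lambda^{k+1}-\lambda^k\|\le s_k. \tag{7}$$

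**Theorem 2.1** *Suppose that Assumptions 2.1 and 2.2 hold, and that the iterates satisfy (3)–(5) with $g^k\ne0$.*

*(a) The limits $d_k\to0$ and $\tilde L^k\to q^*$ both hold if and only if $\varepsilon_k\to0$.*

*(b) Let $\varepsilon_k\to0$. If $\Lambda^*$ is a single point, or if the $x^k$ take finitely many values (for example, if $X$ is finite), then $\lambda^k$ converges to a point $\lambda^*\in\Lambda^*$.*

Condition (6) is not required. This is useful, since (6) cannot be met when $x^{k-1}$ already minimizes $L(\lambda^k,\cdot)$.

Stage 1 of the proof extracts the two properties of the stepsizes that matter. Stage 2 brings the multipliers to the optimal set. Stage 3 is needed only when the optimum is not unique.

**Proposition 2.2** *Under (4) and (5), $s_k$ decreases strictly to $0$, and $\sum_kc^k=\infty$.*

*Proof* By (4), $s_k=\alpha_ks_{k-1}$, so the first claim follows from (5). For all large $k$, (5) also gives $1-\alpha_k\le c^k$. Hence, for all large $n$,

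$$s_n=\sum_{k>n}(s_{k-1}-s_k)=\sum_{k>n}(1-\alpha_k)s_{k-1}\le s_n\sum_{k>n}c^k.$$

These tails of $\sum_kc^k$ are all at least $1$, so the series diverges. □

**Proposition 2.3** *Under the hypotheses of Theorem 2.1, if $\varepsilon_k\to0$, then $d_k\to0$.*

*Proof* Fix $\delta>0$. There is an $\eta>0$ such that

$$q^*-q(\lambda)\ge\eta\qquad\text{whenever }\lambda\in\Lambda\text{ and }d(\lambda)\ge\delta. \tag{8}$$

Indeed, if $\Lambda^*$ is bounded, such an $\eta$ exists on the compact set $\{\mu\in\Lambda:d(\mu)=\delta\}$. The segment from $\lambda$ to an optimal point meets this set at some $\mu$, and $q(\lambda)\le q(\mu)$ by concavity. If $q$ is polyhedral, (8) follows from Hoffman's bound.¹

Let $z$ be the point of $\Lambda^*$ nearest to $\lambda^k$. Since $L(z,x^k)\ge q(z)=q^*$,

$$(z-\lambda^k)^Tg^k=L(z,x^k)-\tilde L^k\ge q^*-q(\lambda^k)-\varepsilon_k.$$

Non-expansiveness of the projection and $s_k^2\le c^kGs_k$ therefore give

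$$d_{k+1}^2\le\|\lambda^k+c^kg^k-z\|^2\le d_k^2-c^k\Big(2\big(q^*-q(\lambda^k)\big)-2\varepsilon_k-Gs_k\Big). \tag{9}$$

Choose $n$ such that $s_k\le\delta$ and $2\varepsilon_k+Gs_k\le\eta$ for all $k\ge n$. For such $k$, (7)–(9) yield

$$d_k\ge\delta\ \Longrightarrow\ d_{k+1}^2\le d_k^2-\eta c^k,\qquad\qquad d_k<\delta\ \Longrightarrow\ d_{k+1}<2\delta.$$

Since $\sum_kc^k=\infty$, the first implication forces $d_k<\delta$ for some $k\ge n$. From then on, the two implications keep $d_k<2\delta$. As $\delta$ was arbitrary, $d_k\to0$. □

> ¹ Hoffman's bound [17] states that if $S=\{\lambda:A\lambda\le b\}$ is nonempty, then $\operatorname{dist}(\lambda,S)\le H\max_j\max\{0,(A\lambda-b)_j\}$ for some $H>0$ and all $\lambda$. Describe $\Lambda^*$ by the sign constraints of $\Lambda$ and by requiring each affine piece of $q$ to be at least $q^*$. Then $d(\lambda)\le H(q^*-q(\lambda))$ on $\Lambda$, so $\eta=\delta/H$ works. The bound is needed only when $\Lambda^*$ is unbounded.

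This already proves convergence to a unique optimum. When there are several optima, it remains to rule out drift within $\Lambda^*$. The idea is that late steps are combinations of normals to nearby hyperplanes, so they produce no motion along the intersection of those hyperplanes. Related reasoning with strata gives convergence of subgradient sequences for semialgebraic functions with stepsizes $1/k$; see [18].

**Proposition 2.4** *Let (3) hold with $g^k\neq0$. If the $x^k$ take finitely many values, $s_k\to0$ and $\tilde L^k\to q^*<\infty$, then $\lambda^k$ converges.*

*Proof* List as $h_1,\dots,h_l$ the coordinate functions $\lambda\mapsto\lambda_i$ and the functions $\lambda\mapsto(L(\lambda,x)-q^*)/\|g(x)\|$, where $x$ ranges over the values of $x^k$. Each $h_j$ is affine, with a gradient $a_j$ of norm one. Put

$$\delta_k:=\max\big\{s_k,\ |\tilde L^k-q^*|/\|g^k\|\big\}.$$

Since $\|g^k\|$ takes finitely many positive values, $\delta_k\to0$. The projection in (3) alters coordinate $i$ only if $0\le\lambda_i^k\le s_k$. Hence

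$$\lambda^{k+1}-\lambda^k\in\operatorname{span}\{a_j:|h_j(\lambda^k)|\le\delta_k\}. \tag{10}$$

Choose a maximal set $J\subseteq\{1,\dots,l\}$, possibly empty, for which there is a $\rho>0$ such that infinitely many $k$ satisfy

$$|h_j(\lambda^k)|\ge2\rho\quad\text{for all }j\in J. \tag{11}$$

Let $K:=\{k:|h_j(\lambda^k)|\ge\rho\text{ for all }j\in J\}$, and let $P$ be the orthogonal projection onto $V:=\operatorname{span}\{a_j:j\notin J\}$.

For each $j\notin J$, we have $h_j(\lambda^k)\to0$ along $K$. Otherwise $j$ could be added to $J$, with a smaller $\rho$. Thus $a_j^T\lambda^k$ converges along $K$ for each $j\notin J$, and so does $P\lambda^k$.

Take an index $n$ satisfying (11), so large that $\delta_k\le\rho/2$ and $\|P(\lambda^k-\lambda^n)\|\le\rho/2$ for all $k\in K$ with $k\ge n$. We claim that

$$k\in K\quad\text{and}\quad\lambda^k-\lambda^n\in V\qquad\text{for all }k\ge n.$$

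This holds for $k=n$. Suppose it holds for $k$. Since $\delta_k<\rho$, no index of $J$ appears in (10), and so $\lambda^{k+1}-\lambda^n\in V$. Moreover,

$$\|\lambda^{k+1}-\lambda^n\|\le s_k+\|P(\lambda^k-\lambda^n)\|\le\rho.$$

Together with (11) at $n$, this gives $k+1\in K$ and proves the claim. Therefore $\lambda^k=\lambda^n+P(\lambda^k-\lambda^n)$ converges. □

*Proof of Theorem 2.1* Since $q$ is $G$-Lipschitz,

$$\big|(\tilde L^k-q^*)-\varepsilon_k\big|=q^*-q(\lambda^k)\le Gd_k.$$

With Proposition 2.3, this gives both directions of (a). Part (b) follows from $d_k\to0$, directly when $\Lambda^*$ is a single point, and by Proposition 2.4 when the $x^k$ take finitely many values. □

For the interleaved method, the gap condition need not be assumed. Call (1) *separable* if $X=X_1\times\dots\times X_N$, $f(x)=\sum_if_i(x_i)$ and $g(x)=\sum_ig_i(x_i)$. Subproblem $i$ is to minimize $L_i(\lambda,x_i):=f_i(x_i)+\lambda^Tg_i(x_i)$ over $X_i$.

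**Corollary 2.5** *Let (1) be separable, and let the hypotheses of Theorem 2.1 hold. Suppose that each iteration solves some subproblems exactly at the current multipliers and leaves the other blocks unchanged. If, for a fixed $T$, every subproblem is solved at least once in any $T$ consecutive iterations, then $\varepsilon_k\to0$. Hence $d_k\to0$, $\tilde L^k\to q^*$, and Theorem 2.1(b) applies.*

*Proof* Two values of $g_i$ differ in norm by at most $2G$, because their difference is a difference of two values of $g$. Let $k\ge T$, and let $t\in(k-T,k]$ be the latest iteration at which subproblem $i$ was solved. Then $x_i^k$ minimizes $L_i(\lambda^t,\cdot)$. For every $\xi\in X_i$, it follows from (7) that

$$L_i(\lambda^k,x_i^k)-L_i(\lambda^k,\xi)\le(\lambda^k-\lambda^t)^T\big(g_i(x_i^k)-g_i(\xi)\big)\le2GTs_{k-T}.$$

Maximizing over $\xi$ and summing over $i$ gives $\varepsilon_k\le2GNTs_{k-T}\to0$. □

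Solving the subproblems in turn, as in Corollary 2.4 of [13], is the case $T=N$.

### 2.3 Practical Rules for Relaxed Solutions and Stepsizes

Without separability, it suffices that each iteration achieve a fixed fraction of the possible improvement, however small the fraction is.

**Proposition 2.6** *Under the hypotheses of Theorem 2.1, suppose that for a fixed $\theta\in[0,1)$ and all $k\geq 1$,*

$$L(\lambda^k,x^k)\le\theta L(\lambda^k,x^{k-1})+(1-\theta)q(\lambda^k). \tag{12}$$

*Then $\varepsilon_k\to0$.*

*Proof* Both $q$ and $L(\cdot,x^{k-1})$ are $G$-Lipschitz. Subtracting $q(\lambda^k)$ from (12) and using (7) gives

$$\varepsilon_k\le\theta(\varepsilon_{k-1}+2Gs_{k-1}).$$

Hence $\varepsilon_k$ is bounded and $\limsup\varepsilon_k\le\theta\limsup\varepsilon_k$, so the upper limit is zero. □

Condition (12) can be certified without knowing $q(\lambda^k)$. It is enough to check it with a lower bound in place of $q(\lambda^k)$, such as the current bound of a branch-and-cut solver. Condition (6) is the strict form of the excluded case $\theta=1$.

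The parameters proposed in [13] are

$$\alpha_k=1-\frac1{Mk^{p}},\qquad p=1-k^{-r},\qquad M\ge1,\quad0<r<1,\quad k\ge2. \tag{13}$$

Here $\alpha_1\in(0,1)$ may be chosen freely.

**Proposition 2.7** *Under Assumption 2.1, (4) and (13), there is a $C>0$ with $s_k\sim Ck^{-1/M}$. If $M>1$, then (5) holds. For every $M\ge1$, Theorem 2.1 remains true with (13) in place of (5).*

*Proof* We have

$$1-\alpha_k=\frac{\exp(k^{-r}\ln k)}{Mk}=\frac1{Mk}+O(k^{-1-r}\ln k).$$

Thus $\ln\alpha_k+1/(Mk)$ is absolutely summable, which gives $s_k\sim Ck^{-1/M}$. Since $c^k\ge s_k/G$, it follows that $(1-\alpha_k)/c^k=O(k^{1/M-1})$. This proves (5) for $M>1$.

For every $M\ge1$, the same estimates give $s_k\downarrow0$ and $\sum_kc^k=\infty$. These are the only consequences of (5) used above. □

For $M\ge2$, which includes every value reported in the experiments of [13], $\sum_ks_k^2=\infty$. Arguments based on square summability therefore cannot replace Proposition 2.4.

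## 3 Testing the Hypotheses

All three examples use (4) and (13), with any $M>1$ and $0<r<1$. By Proposition 2.7, condition (5) holds, $s_k$ decreases strictly to zero, and $\sum_ks_k=\infty$.

Each example also satisfies (6), $g^k\neq0$ and Assumption 2.1. The regularity assumption of [13] on $g$ holds too. The constraint in Example 3.1 is never active, and the constraint gradients in the other two examples are linearly independent everywhere.

*Example 3.1* **Surrogate Optimality Does Not Imply Convergence to an Optimum** Consider

$$\min_{x\in\{0,1\}^2}\ 8x_1+2x_2\quad\text{subject to}\quad1-2x_1-2x_2\le0.$$

The optimal cost is $2$. The dual function

$$q(\lambda)=\min\{\lambda,\ 2-\lambda,\ 8-\lambda,\ 10-3\lambda\}$$

has the unique maximizer $\lambda^*=1$, with $q^*=1$.

Put $t_k:=s_k-s_{k+1}+s_{k+2}-\cdots$. Since $s_k$ decreases strictly to zero,

$$0<t_{k+2}<t_k,\qquad t_k\to0,\qquad t_k+t_{k+1}=s_k.$$

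The number $t_0$ is proportional to $s_0$, so the initial stepsize can be chosen to make $t_0=4$. Define

$$\lambda^k=4-(-1)^kt_k,\qquad x^k=\begin{cases}(0,0),&k\text{ even},\\(1,0),&k\text{ odd}.\end{cases}$$

Then $\lambda^k\ge0$, $g^k=(-1)^k$ and $\lambda^{k+1}-\lambda^k=(-1)^ks_k=c^kg^k$, so (3) holds. Condition (6) holds because

$$L(\lambda^k,x^k)=4-t_k<4+t_k=L(\lambda^k,x^{k-1}).$$

In addition, $x^0$ solves the relaxed problem exactly at $\lambda^0=0$, and each later iteration solves the first subproblem exactly.

All hypotheses of Theorem 2.1 of [13] are met, yet $\lambda^k\to4\ne\lambda^*$. The surrogate dual values tend to $4$, which exceeds the optimal cost, so the lower-bound property fails as well. The gaps tend to $6$.

The example locates the error in the proof of Proposition 2.2 of [13]. For a *fixed* multiplier and finite $X$, strict improvement must terminate, as observed in Eq. (25) there. For *moving* multipliers, two non-optimal points can improve on each other forever, however short the steps are.

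With a continuous variable, no special initial stepsize is needed. Add a variable $y\in[0,1]$ with cost $y$, keep $(x_1,x_2)=(0,0)$, and take $y^k=2^{-k}$. Then (6) holds and $g^k=1$, so $\lambda^k\to\infty$ for every $\lambda^0$ and $c^0$.

*Example 3.2* **Vanishing Gaps Need Not Give a Single Limit** Consider

$$\min_{x\in[0,1]^2}\ 3x_2-x_1\quad\text{subject to}\quad x_1-x_2\le0.$$

Here $L(\lambda,x)=(\lambda-1)x_1+(3-\lambda)x_2$, so $\Lambda^*=[1,3]$ and $q^*=0$.

Take $\lambda^0=2$ and $s_0\le1/4$. Use $x^k=(4^{-k},0)$, which raises the multiplier by $s_k$, until the multiplier exceeds $9/4$. Then use $x^k=(0,4^{-k})$ until it falls below $7/4$, and repeat. Every phase ends because $\sum_ks_k=\infty$, and $\lambda^k$ stays in $[3/2,5/2]$. Therefore

$$\varepsilon_k=L(\lambda^k,x^k)\le\tfrac32\,4^{-k}<\tfrac12\,4^{1-k}\le L(\lambda^k,x^{k-1}).$$

So (6) holds and $\varepsilon_k\to0$, but $\lambda^k$ has no limit. The uniqueness or finiteness hypothesis of Theorem 2.1(b) cannot be deleted.

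*Example 3.3* **Existence of an Optimum Is Not Enough** Let $X$ be the closed unit disc, $f=0$ and $g(x)=(x_1,1+x_2)$. Then $q(\lambda)=\lambda_2-\|\lambda\|$ is not polyhedral, and $\Lambda^*=\{0\}\times\mathbb R_+$ is unbounded.

Take $\lambda^0=(1,0)$ and $x^k=(0,2^{-k}-1)$. Then $\lambda^k=(1,\sigma_k)$, where $\sigma_k:=s_0+\dots+s_{k-1}$ tends to infinity and is at most $ks_0$. Condition (6) reads $2^{-k}\sigma_k<2^{1-k}\sigma_k$, which holds for $k\geq1$. Moreover,

$$\varepsilon_k=2^{-k}\sigma_k+\sqrt{1+\sigma_k^2}-\sigma_k\to0.$$

Nevertheless, $d_k=1$ for all $k$. The second part of Assumption 2.2 cannot be deleted.

## 4 Conclusions

The stepsizes of surrogate Lagrangian relaxation enter the convergence proof through only two facts: the step lengths vanish, and the stepsizes have an infinite sum. The surrogate optimality condition is too weak, and the original theorem fails for that reason. Under Assumptions 2.1 and 2.2, vanishing gaps are exactly what is needed for the multipliers and the surrogate dual values both to approach optimality. The multipliers then have a single limit if the optimum is unique or finitely many relaxed solutions occur. The gaps can be made to vanish by solving subproblems cyclically or by achieving a fixed fraction of the possible improvement. Neither rule uses the optimal dual value or prescribes an exact solution of the whole relaxed problem at each iteration.
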